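\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1} :\par\medskip}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1}:}
\newcommand{\pf}{\medskip\noindent{\it Proof}: }
\newcommand{\QED}{\par\hfill Q.E.D.\par\medskip}
\newcommand{\lra}{\longrightarrow}
\title{RELATIVE PARAMETRIZATION OF \\ PURE DIFFERENTIAL MODULES \\ BY NOETHER NORMALIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\head{ABSTRACT}

Macaulay showed in 1916 how to study an unmixed polynomial ideal by treating some of the variables as parameters. We use this device to give a short proof of the theorem behind Pommaret's ``{\it relative parametrization}'': over the ring $K[d_1,...,d_n]$ of differential operators with coefficients in any differential field $K$, a finitely generated $r$-pure module embeds into a finitely generated module of projective dimension $r$ having a free resolution with $r$ operators.

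The {\it first step} is to make the module finitely generated over $B=K[d_1,...,d_{n-r}]$. Purity then means absence of torsion over $B$, which is the ``{\it relative localization}'' test.

The {\it second step} is to embed the module into its bidual over $B$ and to return to the full ring by a Koszul complex. Involution, the Auslander condition and bidualizing complexes are not used.

The larger module can also be chosen $r$-pure if the coefficients are constant, or $r\leq 1$, or $r\geq n-2$. We do not decide this refinement in the remaining cases.

\head{KEY WORDS}

\noindent
Pure differential module, relative parametrization, relative localization, projective dimension, Noether normalization, Koszul complex, inverse system.

\head{1) INTRODUCTION}

Let $K$ be a field with commuting derivations $\partial_1,...,\partial_n$ and let $D=K[d_1,...,d_n]$ be its ring of differential operators, so that $d_ia-ad_i=\partial_ia$ for $a\in K$. A linear system of partial differential equations defines a finitely generated left $D$-module $M$. We write $dim(M)$ for the dimension of its characteristic variety and set
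\[ cd(M)=n-dim(M), \qquad t_r(M)=\{x\in M\mid cd(Dx)>r\}, \]
with $dim(0)=-\infty$. A nonzero module is $r$-{\it pure} if $cd(Dx)=r$ for all its nonzero elements $x$, and it then has codimension $r$.

The $0$-pure modules are the torsion-free ones. They embed into free modules, which means that the unknowns can be expressed through unconstrained potentials. For $r\geq 1$, a {\it relative parametrization} is an embedding $M\subseteq L$ where $L$ has projective dimension $pd(L)=r$. The equations of $L$ are the constraints on the potentials.

\stm{Example 1.1} ([13], Example 1.2) Over $K=\mathbb{Q}$, consider the system $d_3y^1=d_3y^2=0$, $d_2y^1=d_1y^2$. If we forget $d_3$, its module is the ideal $(d_1,d_2)$ of $B=\mathbb{Q}[d_1,d_2]$. The inclusion of this ideal into $B=D/Dd_3$ is the relative parametrization $y^1=d_1z$, $y^2=d_2z$ with the constraint $d_3z=0$.

\medskip
We shall prove the following statement.

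\stm{THEOREM 1.2} Let $M\neq 0$ be a finitely generated left $D$-module with $cd(M)=r$. After a linear change of the $d_i$ with constant coefficients (a polynomial change if $K$ is finite), $M$ is finitely generated over $B=K[d_1,...,d_{n-r}]$. Whenever it is so, denoting by $Q$ the skew field of fractions of $B$, we have:

\smallskip\noindent
(a) $t_r(M)$ is the kernel of $M\lra Q\otimes_BM$. Thus $M$ is $r$-pure if and only if this map is injective.

\smallskip\noindent
(b) If $M$ is $r$-pure, it embeds into a module $L$ with $pd(L)=r$ having a resolution
\[ 0\lra D^{l_r}\lra ... \lra D^{l_1}\lra D^{l_0}\lra L\lra 0 \]
by free modules of finite rank.

\smallskip\noindent
(c) In (b), $L$ can be chosen $r$-pure if $K$ is a field of constants, or $r\leq 1$, or $r\geq n-2$.

\medskip
Part (b) is the embedding theorem of Pommaret's paper ([13], Theorem 4.1), where it is traced back to [3], [7], [11]. Part (a) is proved for constant coefficients in ([12], Theorem 3.8) and ([13], Theorem 5.9 and Corollary 5.10), following Macaulay ([8], \S 41). The purity of $L$ is announced for every $K$ in section 5 of [13]. However, the construction in Step 5 of that section is carried out with constant coefficients, and even then it cannot always succeed as described (Remark 5.4). Part (c) gives a complete proof for constant coefficients and covers every $K$ when $n\leq 4$. {\it We do not prove that $L$ can be chosen pure for variable coefficients with $2\leq r\leq n-3$.}

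The proof of (b) in [13] takes $N=ext^r_D(M,D)$ and defines $L$ as a cokernel in the dual of a free resolution of $N$, in the manner of Auslander and Bridger [1]. Its difficulty lies in two quoted results: $ext^i_D(N,D)=0$ for $i<r$, and $M$ embeds into $ext^r_D(N,D)$. These rest on the homological theory of polynomial rings, on its transfer from graded to filtered modules, and on the bidualizing complex ([3], [7], [11]). Quadrat [14] has made the last stage elementary, but Auslander regularity remains an input. We keep the final cokernel and dispense with all three stages by starting from $N=hom_B(M,B)$. The embedding becomes that of a torsion-free module into its bidual, and the rest is one computation with Koszul complexes.

The ingredients have classical antecedents. The normalization is Noether's (see [5] for a version over Weyl algebras). The dual over $B$ is a relative form of Macaulay's inverse system ([8], [12]). Theorem 3.4 is a change of rings formula of the type due to Rees [15]. It is akin to duality for non-characteristic restrictions in Kashiwara's theory, and Schneider and Venjakob [16] prove a similar formula for skew power series rings. For commutative rings, purity can also be read from primary decompositions [10], and the use of complete intersections as in section 5 is well known (compare [6]). Our contribution is to show that these elementary tools suffice for (a) and (b) over any differential field, and we prove each of them in the form needed.

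In section 2 we obtain the normalization and part (a) by counting derivatives. In section 3 we compare duality over $B$ with duality over $D$. Part (b) follows in section 4 and part (c) in section 5.

\head{2) TOOLS FROM SYSTEM THEORY}

Set $B_i=K[d_1,...,d_i]$. For $b\in B_i$ and any $j\leq n$, the operator $\partial_jb=d_jb-bd_j$ is obtained by differentiating the coefficients of $b$. Hence the $\partial_j$ are commuting derivations of $B_i$ which do not raise the order. We take for granted two basic facts [9]:

\smallskip\noindent
$\bullet$ Each $B_i$ is a left and right noetherian domain and thus has a two-sided skew field of fractions. The torsion elements of a $B_i$-module form a submodule, which is the kernel of the extension of scalars to this skew field.

\smallskip\noindent
$\bullet$ (Hilbert-Serre) If $x_1,...,x_m$ generate a $D$-module $X\neq 0$ and $D_q$ denotes the operators of order $\leq q$, then $dim_K(\sum_k D_qx_k)$ is a polynomial in $q$ of degree $dim(X)$ for large $q$. This may be taken as the definition of $dim(X)$.

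\stm{LEMMA 2.1} If a left $D$-module $X$ is finitely generated over $B_i$, then $dim(X)\leq i$. The inequality is strict if and only if $X$ is a torsion module over $B_i$.

\pf Let $x_1,...,x_m$ generate $X$ over $B_i$ and put $X_q=\sum_k(B_i\cap D_q)x_k$. Choose $c\geq 1$ such that $d_jx_k\in X_c$ for all $j,k$. From $d_jbx_k=bd_jx_k+(\partial_jb)x_k$ we get $d_jX_q\subseteq X_{q+c}$, and therefore
\[ X_q\subseteq \textstyle\sum_kD_qx_k\subseteq X_{cq}. \]
So $dim(X)$ is the degree of growth of $dim_K(X_q)\leq m\binom{q+i}{i}$. If $X$ is not torsion over $B_i$, it contains a copy of $B_i$ and this degree is $i$. Otherwise each $x_k$ is killed by a nonzero operator of $B_i$, of order $e_k$ say, and for large $q$
\[ dim_K(X_q)\leq \sum_k\left[\binom{q+i}{i}-\binom{q-e_k+i}{i}\right]=O(q^{i-1}). \]
\QED

\stm{PROPOSITION 2.2} Let $M\neq 0$ be finitely generated over $D$ with $dim(M)=s$. After a change of the $d_i$ as in Theorem 1.2, $M$ is finitely generated over $B_s$.

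\pf If $K$ is finite, its derivations vanish, $D$ is a polynomial ring, $dim$ is the Krull dimension, and this is the usual normalization lemma. Otherwise the field of constants is infinite, since it contains $\mathbb{Q}$ or, in characteristic $p$, the field $K^p$.

We descend from $i=n$. Suppose that $x_1,...,x_m$ generate $M$ over $B_i$ with $i>s$. By Lemma 2.1, $P_kx_k=0$ for some nonzero $P_k\in B_i$, with order $e_k$ and principal symbol $\sigma_k$. Choose constants $c_1,...,c_{i-1}$ such that $a_k=\sigma_k(c_1,...,c_{i-1},1)\neq 0$ for all $k$, and take $d_j-c_jd_i$ as the new $d_j$ for $j<i$. This does not affect the order of operators. Now $a_k^{-1}P_k$ is monic of degree $e_k$ in $d_i$, with coefficients in the new $B_{i-1}$. By euclidean division, the elements $d_i^ex_k$ with $e<e_k$ generate $M$ over $B_{i-1}$.
\QED

From now on we fix $r$ and write $s=n-r$ and $B=B_s$. The next proposition contains part (a) of Theorem 1.2.

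\stm{PROPOSITION 2.3} If a left $D$-module $X$ is finitely generated over $B$, then $t_r(X)$ is its torsion submodule over $B$. If $X\neq 0$, it is $r$-pure if and only if it is torsion-free over $B$.

\pf Let $T$ be the torsion submodule of $X$ over $B$. If $bx=0$ with $0\neq b\in B$, then $bd_jx=-(\partial_jb)x\in T$ and so $d_jx\in T$. Thus $T$ is a $D$-submodule. For every $x\in X$, the module $Dx$ is finitely generated over the noetherian ring $B$. Lemma 2.1 gives $cd(Dx)\geq r$, with strict inequality exactly when $Dx\subseteq T$, that is when $x\in T$.
\QED

\stm{EXAMPLE 2.4} ([13], Example 5.2) With $n=3$ and $K=\mathbb{Q}(x^2)$, the equation $d_3y=x^2d_1y$ defines a module which is free of rank one over $K[d_1,d_2]$. It is therefore $1$-pure.

\stm{REMARK 2.5} We give the dictionary with [13], although it is not needed below. There $M$ is defined by a first order involutive system without zero order equations, whose classes $s+1,...,n$ are full, and $M_r$ is defined by the equations of class $\leq s$. The parametric jets involve only $d_1,...,d_s$. They span the $B$-module $M_r$ and form a $K$-basis of its quotient $M$, so this $B$-module is simply $M$. Over $D$ the same equations define $D\otimes_BM$, whose projection onto $M$ has the $B$-linear section $x\mapsto 1\otimes x$. In both readings, the torsion of $M_r$ over $B$ maps onto that of $M$. With Proposition 2.3, this gives the whole diagram of ([13], Theorem 5.9).

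\head{3) TOOLS FROM MODULE THEORY}

In this section the indices $i,j$ of the operators run through $s+1,...,n$, and $d^{\mu}$ denotes a monomial in these $r$ operators. The $d^{\mu}$ form a basis of $D$ over $B$ on either side. The ring $D$ is generated over $B$ by the $d_j$, subject to $d_jb=bd_j+\partial_jb$ and $d_id_j=d_jd_i$. Left and right may be exchanged in all statements, because the formal adjoint is an anti-automorphism of $D$ preserving $B$.

\stm{DEFINITION 3.1} For a left or right $D$-module $X$, we call $X^*=hom_D(X,D)$ its {\it absolute dual} and $X^{\vee}=hom_B(X,B)$ its {\it relative dual}.

\stm{LEMMA 3.2} The relative dual is a left exact contravariant functor exchanging left and right $D$-modules, and the evaluation map $\epsilon:X\lra X^{\vee\vee}$ is $D$-linear. If $X$ is finitely generated over $B$, so is $X^{\vee}$. If in addition $X$ is torsion-free over $B$, then $\epsilon$ is injective.

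\pf Let $X$ be a left module and $Y$ a right module. For $f\in X^{\vee}$ and $g\in Y^{\vee}$, we complete the usual actions of $B$ by
\[ (fd_j)(x)=f(d_jx)-\partial_j(f(x)), \qquad (d_jg)(y)=g(yd_j)+\partial_j(g(y)). \tag{1} \]
We check the second formula, the first being symmetric. For $b\in B$ we have
\begin{align*}
(d_jg)(yb)&=g(yd_jb-y\,\partial_jb)+\partial_j(g(y)b)=(d_jg)(y)\,b,\\
(d_j(bg))(y)&=b\,(d_jg)(y)+(\partial_jb)\,g(y),\\
(d_id_jg)(y)&=g(yd_id_j)+\partial_j(g(yd_i))+\partial_i(g(yd_j))+\partial_i\partial_j(g(y)),
\end{align*}
and the last expression is symmetric in $i,j$. Hence $Y^{\vee}$ is a left $D$-module, functorially in $Y$, and left exactness is that of $hom_B(\bullet,B)$. The map $\epsilon$ is $B$-linear, and (1) gives $(d_j\epsilon(x))(f)=f(d_jx)=\epsilon(d_jx)(f)$.

If $X$ is a quotient of $B^m$, then $X^{\vee}\subseteq B^m$ is finitely generated. If $X$ is also torsion-free over $B$, then $X\subseteq Q\otimes_BX\simeq Q^{\alpha}$ for some $\alpha$. Right multiplication by a common right denominator of the coordinates of its generators embeds $X$ into $B^{\alpha}$. The $B$-linear forms therefore separate the elements of $X$.
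\QED

If $W$ is a module with $r$ commuting endomorphisms $\theta_j$, we denote by $C(W)$ its {\it Koszul complex}
\[ 0\lra W\lra W\otimes\wedge^1\mathbb{Z}^r\lra ... \lra W\otimes\wedge^r\mathbb{Z}^r\lra 0. \]
It is placed in degrees $0,...,r$ and has differential $w\otimes\omega\mapsto\sum_j\theta_jw\otimes e_j\wedge\omega$, where $(e_j)$ is the basis of $\mathbb{Z}^r$.

\stm{LEMMA 3.3} (i) For a left $D$-module $X$, equip $D\otimes_BX$ with
\[ \theta_j(P\otimes x)=Pd_j\otimes x-P\otimes d_jx. \]
The cohomology of $C(D\otimes_BX)$ is concentrated in degree $r$, where $P\otimes x\mapsto Px$ identifies it with $X$.

\smallskip\noindent
(ii) For a free right $D$-module $F$, equip the left $D$-module $hom_B(F,D)$ with
\[ (\theta_j\varphi)(y)=\varphi(y)d_j-\varphi(yd_j). \]
The cohomology of $C(hom_B(F,D))$ is concentrated in degree $0$, where it is $F^*$.

\pf (i) The relations defining $D$ over $B$ show that the $\theta_j$ are well defined and commute, and they are visibly $D$-linear. We have $D\otimes_BX=\bigoplus_{\mu}d^{\mu}\otimes X$, and $\theta^{\mu}(1\otimes x)$ equals $d^{\mu}\otimes x$ plus terms of lower degree. Consequently $D\otimes_BX\simeq\mathbb{Z}[\theta]\otimes_{\mathbb{Z}}X$ as a module over the polynomial ring $\mathbb{Z}[\theta]$. The Koszul complex of the variables of $\mathbb{Z}[\theta]$ is a resolution of $\mathbb{Z}$. It splits over $\mathbb{Z}$, so it stays exact when tensored with $X$. Finally, $P\otimes x\mapsto Px$ kills the images of the $\theta_j$ and sends $1\otimes x$ to $x$.

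(ii) By (i) for right modules, $C(F\otimes_BD)$ is a resolution of $F$, with $\theta_j(y\otimes P)=y\otimes d_jP-yd_j\otimes P$. Its terms are free over $D$, because $F$ is free over $B$. A free resolution of a free module splits, so it stays exact under $hom_D(\bullet,D)$. Now $(F\otimes_BD)^*=hom_B(F,D)$, the transposed endomorphisms are those of the statement, and the dual of a Koszul complex is, up to signs and reversal of degrees, the Koszul complex of the transposed endomorphisms.
\QED

We shall use two textbook facts of homological algebra [17]. Any two free resolutions of a module are homotopy equivalent. A morphism of first quadrant double complexes which is a quasi-isomorphism on every row, or on every column, induces a quasi-isomorphism of the total complexes.

\stm{THEOREM 3.4} Let $N$ be a right $D$-module which is finitely generated over $B$. Then $ext^p_D(N,D)=0$ for $p<r$, and $ext^r_D(N,D)\simeq N^{\vee}$ as left $D$-modules.

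\pf Let $F_{\bullet}$ be a free resolution of $N$ over $D$. Consider the morphism of complexes of left $D$-modules
\[ \iota:D\otimes_BF_{\bullet}^{\vee}\lra hom_B(F_{\bullet},D), \qquad \iota(P\otimes g)(y)=Pg(y). \]
It commutes with the $\theta_j$, since (1) gives
\[ Pd_j\,g(y)-P\,(d_jg)(y)=Pg(y)d_j-Pg(yd_j). \]
It is also a quasi-isomorphism. Indeed, $\iota$ is a natural transformation between additive functors of right $B$-modules, and it is bijective on free $B$-modules of finite rank. But $F_{\bullet}$ is a free resolution of $N$ over the noetherian ring $B$, so it is homotopy equivalent over $B$ to a resolution by free modules of finite rank.

Applying $C$ and using Lemma 3.3 for the two outer arrows, we obtain three $D$-linear quasi-isomorphisms
\[ F_{\bullet}^{\vee}[-r]\longleftarrow Tot\,C(D\otimes_BF_{\bullet}^{\vee})\stackrel{\iota}{\lra}Tot\,C(hom_B(F_{\bullet},D))\longleftarrow F_{\bullet}^*. \]
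The complex on the right computes $ext_D(N,D)$. The one on the left is $F_0^{\vee}\lra F_1^{\vee}\lra ...$, starting in degree $r$, and its cohomology in that degree is $N^{\vee}$ by left exactness.
\QED

\stm{EXAMPLE 3.5} In Example 2.4 we have $M^{\vee}=fB$ with $f(y)=1$, and (1) gives $fd_3=fx^2d_1$. Thus $M^{\vee}\simeq D/(d_3-x^2d_1)D$, which is indeed $ext^1_D(M,D)$.

\head{4) RELATIVE PARAMETRIZATION}

We can now prove part (b) of Theorem 1.2, with no restriction on $K$, $n$ or $r$.

\stm{THEOREM 4.1} A finitely generated $r$-pure $D$-module $M$ embeds into a module $L$ with $pd(L)=r$ having a resolution of length $r$ by free modules of finite rank.

\pf By Propositions 2.2 and 2.3, we may assume that $M$ is finitely generated and torsion-free over $B$. By Lemma 3.2, the right $D$-module $N=M^{\vee}$ is finitely generated over $B$ and $M\subseteq N^{\vee}$. Take a resolution $F_{\bullet}$ of $N$ by free $D$-modules of finite rank, and let $L$ be the cokernel of $F_{r-1}^*\lra F_r^*$, with $F_{-1}=0$. By Theorem 3.4, the sequence
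\[ 0\lra F_0^*\lra F_1^*\lra ... \lra F_r^*\lra L\lra 0 \]
is exact and
\[ M\subseteq N^{\vee}\simeq H^r(F_{\bullet}^*)\subseteq L. \]
If $r\geq 1$, this resolution gives $ext^r_D(L,D)=coker(F_1\lra F_0)=N\neq 0$, so that $pd(L)$ is exactly $r$. If $r=0$, then $L$ is free and nonzero.
\QED

\stm{PROBLEM} Such a cokernel need not be pure ([13], Example 4.4). When can one find a parametrizing module which is pure?

\head{5) PURE PARAMETRIZING MODULES}

It is enough to cover the relative dual of $M$ by a differential module which is projective of finite type over $B$.

\stm{LEMMA 5.1} Let $M$ be $r$-pure and finitely generated over $B$. Suppose that $M^{\vee}$ is a quotient of a right $D$-module $Y$ which is finitely generated and projective over $B$. Then $M$ embeds into $L=Y^{\vee}$, which is $r$-pure with $pd(L)=r$. The complex $C(D\otimes_BL)$ is a resolution of $L$ of length $r$ by finitely generated projective modules, and these are free if $Y$ is free over $B$.

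\pf Lemma 3.2 gives $M\subseteq M^{\vee\vee}\subseteq Y^{\vee}=L$. Over $B$, the module $L$ is finitely generated and projective, and it is free if $Y$ is. It is therefore $r$-pure by Proposition 2.3, and Lemma 3.3 (i) gives the resolution. Finally, $ext^r_D(L,D)\simeq L^{\vee}\neq 0$ by Theorem 3.4 for left modules.
\QED

The next theorem is part (c) of Theorem 1.2.

\stm{THEOREM 5.2} If $K$ is a field of constants, or $r\leq 1$, or $r\geq n-2$, then the module $L$ of Theorem 4.1 can be chosen $r$-pure.

\pf Assume again that $M$ is finitely generated over $B$, and let $f_1,...,f_l$ generate $N=M^{\vee}$. Since $N$ is noetherian over $B$, the increasing chain of submodules $\sum_{e<h}f_kd_j^eB$ is stationary for each $k$ and each $j>s$. Hence $f_kP_{kj}=0$ for some operator $P_{kj}\in B[d_j]$ which is monic in $d_j$, and $N$ is a quotient of
\[ Y=\bigoplus_{k=1}^l\; D/(P_{k,s+1}D+...+P_{k,n}D). \]
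If $r\leq 1$, then $Y$ is free of finite rank over $B$, trivially for $r=0$ and by euclidean division for $r=1$. The same is true if $K$ is a field of constants, because $D$ is then commutative and the $k$-th summand is the tensor product over $B$ of the free modules $B[d_j]/(P_{kj})$. Lemma 5.1 settles both cases.

There remains the case $r\geq 2$, $s\leq 2$. For this case only, we quote the syzygy theorem for rings of differential operators: $B$ has global dimension at most $s$, and finitely generated projective $D$-modules are stably free ([9], Chapters 7 and 12). Dualizing a finite presentation of $M$ over $B$ shows that $N$ is the kernel of a map between free $B$-modules. As $s\leq 2$, it is projective over $B$, and Lemma 5.1 applies with $Y=N$. To make the resolution free without changing its length, add the complex $D^a\stackrel{id}{\lra}D^a$, with $a$ large, to each of its $r$ pairs of consecutive terms.
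\QED

\stm{EXAMPLE 5.3} With $K=\mathbb{Q}$ and $n=4$, consider the system of ([13], Example 4.2), where lower indices denote derivatives:
\[ y_{33}=0,\qquad y_{34}=0,\qquad y_{44}=0,\qquad y_{24}-y_{13}=0. \]
Over $B=\mathbb{Q}[d_1,d_2]$, the module $M$ is generated by $y,y_3,y_4$, and it is killed by the monic operators $d_3^2$ and $d_4^2$. The relative dual of $D/(d_3^2,d_4^2)$ is the module $L$ defined by $z_{33}=z_{44}=0$, with basis $z,z_3,z_4,z_{34}$ over $B$. A single copy of it suffices here, through
\[ y=z_{13}+z_{24}. \]
Indeed, this expression satisfies the four equations, and $b_0y+b_1y_3+b_2y_4$ is sent to
\[ b_0d_1z_3+b_0d_2z_4+(b_1d_2+b_2d_1)z_{34}. \]
If the image vanishes, then $b_0=0$ and $(b_1,b_2)$ is a multiple of $(-d_1,d_2)$, so the element is a multiple of $y_{24}-y_{13}=0$. Thus $M$ embeds into a $2$-pure module with one potential and with resolution $0\lra D\lra D^2\lra D\lra L\lra 0$.

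\stm{REMARK 5.4} Our $L$ may have larger rank over $B$ than $M$, whereas Step 5 of [13] seeks $L$ inside $Q\otimes_BM$. The increase cannot always be avoided, even for $K=\mathbb{C}$. Let $M=A$ be a quotient ring of $D$ which is a factorial domain but is not Cohen-Macaulay. One may take the section ring of the variety of lines on a very general cubic fourfold, since this variety has $H^2(\mathcal{O})\neq 0$ and Picard group generated by the Pl\"ucker bundle [2]. Being a domain, $A$ is pure, of codimension $r$ say, and $Q\otimes_BA$ is its field of fractions. Suppose that $A\subseteq L\subseteq Q\otimes_BA$ with $L$ finitely generated and $pd(L)=r$. By the Auslander-Buchsbaum formula, $L$ is a maximal Cohen-Macaulay $A$-module, and it is thus reflexive because $A$ is normal [4]. A reflexive module of rank one over a factorial domain is free. So $L\simeq A$ and $A$ is Cohen-Macaulay, a contradiction.

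\stm{PROBLEM} Can $L$ always be chosen $r$-pure for variable coefficients and $2\leq r\leq n-3$? The first case not covered above is $n=5$, $r=2$.

\head{6) CONCLUSION}

In suitable coordinates, an $r$-pure differential module is a finitely generated torsion-free module over the operators in $n-r$ derivations. This observation is the relative localization test. It also reduces the relative parametrization to the embedding of a torsion-free module into its bidual, and the $r$ operators of the resolution come from the Koszul complex of the $r$ remaining derivations. The argument is the same for constant and variable coefficients. The two situations differ only when the parametrizing module is required to be pure, because our construction then needs several monic operators to be compatible with each other.

\head{7) BIBLIOGRAPHY}

\noindent
[1] M. AUSLANDER, M. BRIDGER: Stable Module Theory, Memoirs Amer. Math. Soc., 94, 1969.

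\noindent
[2] A. BEAUVILLE, R. DONAGI: La vari\'et\'e des droites d'une hypersurface cubique de dimension 4, C. R. Acad. Sci. Paris, 301, S\'erie I, 1985, 703-706.

\noindent
[3] J.-E. BJ\"ORK: Analytic D-Modules and Applications, Kluwer, 1993.

\noindent
[4] W. BRUNS, J. HERZOG: Cohen-Macaulay Rings, Cambridge University Press, 1993.

\noindent
[5] A. CHISTOV, D. GRIGORIEV: Complexity of Janet Basis of a D-Module, arXiv:0704.1257.

\noindent
[6] M. HOCHSTER, Y. YAO: An Embedding Theorem for Modules of Finite (G-)Projective Dimension, preprint, https://math.gsu.edu/yyao/eprint/pd.pdf.

\noindent
[7] M. KASHIWARA: Algebraic Study of Systems of Partial Differential Equations (thesis, 1970), M\'em. Soc. Math. France, 63, 1995.

\noindent
[8] F.S. MACAULAY: The Algebraic Theory of Modular Systems, Cambridge University Press, 1916.

\noindent
[9] J.C. McCONNELL, J.C. ROBSON: Noncommutative Noetherian Rings, Graduate Studies in Mathematics, 30, Amer. Math. Soc., 2001.

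\noindent
[10] U. OBERST: The Computation of Purity Filtrations over Commutative Noetherian Rings of Operators and their Application to Behaviors, Multidimensional Systems and Signal Processing, 26, 2015, 389-404.

\noindent
[11] J.-F. POMMARET: Partial Differential Control Theory, Kluwer, 2001.

\noindent
[12] J.-F. POMMARET: Macaulay Inverse Systems Revisited, J. Symbolic Computation, 46, 2011, 1049-1069 (numbering as in arXiv:0902.2314).

\noindent
[13] J.-F. POMMARET: Relative Parametrization of Linear Multidimensional Systems, arXiv:1212.4590, 2012.

\noindent
[14] A. QUADRAT: Grade Filtration of Linear Functional Systems, Acta Applicandae Mathematicae, 127, 2013, 27-86.

\noindent
[15] D. REES: A Theorem of Homological Algebra, Proc. Cambridge Philos. Soc., 52, 1956, 605-610.

\noindent
[16] P. SCHNEIDER, O. VENJAKOB: On the Dimension Theory of Skew Power Series Rings, arXiv:math/0406342.

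\noindent
[17] C.A. WEIBEL: An Introduction to Homological Algebra, Cambridge University Press, 1994.

\end{document}
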